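\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[On cone-convex functions and copies of $c_0$]
{On cone-convex functions and copies of $c_0$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that a Banach space $Y$ contains no copy of $c_0$ if all
$Y$-valued functions which are convex with respect to a closed normal cone have
directional derivatives. The proof rests on the function
$t\mapsto(\max\{t-1/n,0\})_{n\ge1}$ with values in the space of convergent
sequences.
\end{abstract}

\subjclass[2020]{Primary 46B20; Secondary 46B40, 46G05}
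\keywords{cone-convex function, normal cone, directional derivative, copies of $c_0$}

\maketitle

\section{Introduction}

The difference quotients of a convex function $\mathbb R\to\mathbb R$ have
one-sided limits because bounded monotone sequences of reals converge. For
functions with values in a Banach space $Y$ ordered by a closed normal cone $K$,
the conclusion remains true when $Y$ is weakly sequentially complete
(see \cite{valadier}). Bednarczuk and Le\'sniewski \cite[Theorem 5.2]{BL}
obtained a converse in which non-normal cones are allowed. For normal cones,
Theorem 5.1 of Le\'sniewski \cite{L} states that the existence of all directional
derivatives excludes copies of $c_0$ from $Y$. The aim of this note is to prove
that theorem directly from the definitions.

The argument in \cite{L} uses piecewise affine interpolation, a convexity test
through the dual cone, a second-order recurrence, and the relation between
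unconditional bases and normal cones. A second route is provided by two older
results on regular cones. Call $K$ \emph{sequentially regular} if every
decreasing sequence of elements of $K$ converges. For Banach spaces, the results
of McArthur and N\'emeth give the following.

\begin{theorem}[\cite{mcarthur}]\label{mca}
All closed normal cones in a Banach space $Y$ are sequentially regular if and only
if $c_0$ does not embed isomorphically into $Y$.
\end{theorem}

\begin{theorem}[\cite{nemeth84}; see also \cite{nemeth86}]\label{nem}
A closed normal cone $K$ in a Banach space $Y$ is sequentially regular if and only
if all $K$-convex functions from linear spaces into $Y$ are directionally
differentiable.
\end{theorem}

Together these imply the theorem of \cite{L}, and also its converse. This route
requires turning an arbitrary divergent decreasing sequence in $K$ into a
non-differentiable $K$-convex function.

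We use neither theorem, and we need no interpolation, dual cones or bases. We
replace $c_0$ by the isomorphic space $c$ of convergent sequences, where the
positive part $u\mapsto\max\{u,0\}$, restricted to one line, is already a
counterexample. The ingredients are classical: the isomorphism between $c$ and
$c_0$, the non-regularity of the positive cone of $c$, and the folklore fact that
the positive part need not be directionally differentiable in a supremum norm.
Coordinates whose corners accumulate at $0$ are also implicit in \cite{L}. Our
contribution is the observation that this one example gives the whole theorem.
Moreover, our function is defined on the entire space, as the statement requires,
while the one in \cite{L} is defined only on a ray (see Remark \ref{ray}).

Section 2 fixes the terminology. The cone is given in Section 3 and the function
in Section 4. In Section 5 we combine them to prove the theorem, and then show
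that it is enough to test cones with nonempty interior.

\section{Notations and preliminaries}

All spaces are real. Throughout, $Y$ is a Banach space and $X\ne\{0\}$ is a linear
space. (The assumption $X\neq\{0\}$ is tacit in \cite{L}; without it there is no
direction in which to differentiate.)

By a \emph{cone} we mean a nonempty set $K\subset Y$ which is stable under
addition and under multiplication by nonnegative scalars, so cones are convex. We
write $y\le_K w$ for $w-y\in K$. The cone $K$ is \emph{generating} if $K-K=Y$. It
is \emph{normal} if, for some constant $C$, we have $\|y\|\le C\|w\|$ whenever
$0\le_K y\le_K w$.

\begin{definition}
A function $F:X\to Y$ is \emph{$K$-convex} if
\[
F(\lambda x+(1-\lambda)x')\le_K\lambda F(x)+(1-\lambda)F(x')
\]
for all $x,x'\in X$ and $\lambda\in[0,1]$. Its \emph{directional derivative} at
$x_0$ in the direction $h$ is the norm limit
\[
F'(x_0;h):=\lim_{t\downarrow0}\frac{F(x_0+th)-F(x_0)}{t},
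\]
provided that this limit exists.
\end{definition}

Let $c$ be the Banach space of convergent sequences $u=(u_n)_{n\ge1}$ with the
supremum norm, and let $c_0$ be its subspace of null sequences. The map
\begin{equation}\label{iso}
c\to c_0,\qquad u\mapsto(\ell,\,u_1-\ell,\,u_2-\ell,\dots),
\quad\text{where }\ell=\lim_n u_n,
\end{equation}
is an isomorphism. Indeed, its inverse is $v\mapsto(v_1+v_2,\,v_1+v_3,\dots)$, and
both maps have norm at most $2$.

\section{Normal cones}

Let $c^+:=\{u\in c: u_n\ge0\text{ for all }n\}$. This is a closed cone in $c$.

\begin{proposition}\label{cone}
If $i:c\to Y$ is an isomorphic embedding, then $K:=i(c^+)$ is a closed normal cone
in $Y$.
\end{proposition}

\begin{proof}
The set $K$ is a cone because $i$ is linear. It is complete because $c^+$ is, so it
is closed. If $0\le_K y\le_K w$, then $y=i(u)$ and $w=i(u+v)$ with $u,v\in c^+$.
Since $0\le u_n\le u_n+v_n$ for all $n$,
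\[
\|y\|\le\|i\|\,\|u\|\le\|i\|\,\|u+v\|\le\|i\|\,\|i^{-1}\|\,\|w\|.\qedhere
\]
\end{proof}

\section{Construction of a cone-convex function}

For $t\in\mathbb R$ put
\begin{equation}\label{G}
G(t):=\Bigl(\max\Bigl\{t-\frac1n,\,0\Bigr\}\Bigr)_{n\ge1}.
\end{equation}
This sequence is nonnegative and nondecreasing, with limit $\max\{t,0\}$. Hence
$G(t)\in c$ and $\|G(t)\|=\max\{t,0\}$. In particular, $G(0)=0$.

\begin{proposition}\label{function}
The function $G:\mathbb R\to c$ is $c^+$-convex, and $G(t)/t$ has no limit in $c$
as $t\downarrow0$.
\end{proposition}

\begin{proof}
Each coordinate of $G$ is a maximum of two affine functions, hence convex. This
means exactly that $G$ is $c^+$-convex. The $n$-th coordinate of $G(t)/t$ vanishes
for $0<t\le1/n$, so the only possible limit is $0$. But $\|G(t)/t\|=1$ for all
$t>0$.
\end{proof}

\section{Main result}

\begin{theorem}[Theorem 5.1 of \cite{L}]\label{main}
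Suppose that $F'(0;h)$ exists whenever $K\subset Y$ is a closed convex normal cone,
$F:X\to Y$ is $K$-convex and $h\in X$. Then no subspace of $Y$ is isomorphic
to~$c_0$.
\end{theorem}

\begin{proof}
Suppose that $Y$ contains a copy of $c_0$. By \eqref{iso} there is an isomorphic
embedding $i:c\to Y$. By Proposition \ref{cone}, the cone $K:=i(c^+)$ is closed and
normal. Choose $h\in X$ and a linear functional $\varphi:X\to\mathbb R$ with
$\varphi(h)=1$, and set
\[
F:=i\circ G\circ\varphi:X\to Y.
\]
Since $G$ is $c^+$-convex and $i,\varphi$ are linear, $F$ is $K$-convex. By
hypothesis, the quotients
\[
\frac{F(th)-F(0)}{t}=i\Bigl(\frac{G(t)}{t}\Bigr)
\]
converge as $t\downarrow0$, and their limit lies in the closed subspace $i(c)$.
Applying $i^{-1}$, we find that $G(t)/t$ converges in $c$. This contradicts
Proposition \ref{function}.
\end{proof}

This completes the proof of the theorem. We add two complements.

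If $Y$ is itself isomorphic to $c_0$, then $i$ can be taken onto and $K$ is
generating, which gives Corollary 5.2 of \cite{L}. Enlarging $K$ gives a stronger
statement, since every cone with nonempty interior is generating.

\begin{corollary}
Theorem \ref{main} remains true if its hypothesis is assumed only for closed convex
normal cones with nonempty interior.
\end{corollary}

\begin{proof}
Suppose that $Y$ contains a copy of $c_0$, and let $i$, $K$ and $F$ be as above. The
function $F$ is convex with respect to every cone containing $K$. So it suffices to
find a closed normal cone $P\supset K$ with nonempty interior.

Put $M:=\|i^{-1}\|$ and $d(y):=\operatorname{dist}(y,i(c))$. By the Hahn--Banach
theorem there are $f_n\in Y^*$ with $\|f_n\|\le M$ and $f_n(i(u))=u_n$ for all
$u\in c$. Since $d$ is a continuous seminorm vanishing on $i(c)$, the set
\[
P:=\{y\in Y: f_n(y)\ge d(y)\text{ for all }n\}
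\]
is a closed cone containing $K$. The point $e:=i(1,1,\dots)$ is interior to $P$,
because $\|y\|\le1/(M+1)$ implies
\[
f_n(e+y)\ge1-M\|y\|\ge\|y\|\ge d(e+y).
\]
Finally, let $0\le_P y\le_P w$. Then $0\le d(y)\le f_n(y)\le f_n(w)\le M\|w\|$ for
all $n$. Hence, for every $z\in i(c)$,
\begin{align*}
\|y\|&\le\|y-z\|+\|i\|\sup_n|f_n(z)|\\
&\le(1+M\|i\|)\,\|y-z\|+M\|i\|\,\|w\|.
\end{align*}
Taking the infimum over $z$ gives $\|y\|\le M(1+M\|i\|+\|i\|)\,\|w\|$, so $P$ is
normal.
\end{proof}

\begin{remark}\label{ray}
Passing to $c$ is also what lets us define $F$ on all of $X$. The function in the
proof of \cite[Theorem 5.1]{L} is defined on the ray through $h$, and in closed
form it is
\[
rh\mapsto\bigl(\min\{r,(1-r)/n\}\bigr)_{n\ge1}\in c_0,\qquad r>0.
\]
The cone used there consists of the nonpositive null sequences, so cone-convexity
means that all coordinates are concave. A concave function on $\mathbb R$ which
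equals $r$ for $0<r\le 1/(n+1)$ is at most $r$ everywhere. A cone-convex extension
to the line $\mathbb Rh$ would therefore have all coordinates at most $-1$ at the
point $-h$, which is impossible in $c_0$.
\end{remark}

\end{document}
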